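# Fictitious play in zero-sum networks: the exact rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time fictitious play is known to converge in every zero-sum network. This paper determines its worst-case rate on every connected graph and for all numbers of strategies. Let $\nu$ be the largest number of edges that can be selected, with repetition, so that a player with $m_i$ strategies is met at most $m_i-1$ times. We show that play converges at rate $O(t^{-1/(\nu+1)})$ under any tie-breaking. Conversely, there are always payoffs for which this rate is attained, provided that indifferent players may mix. With two strategies per player, $\nu$ is the matching number of the graph, and pure strategies suffice for the lower bound on lines, rings, grids, and complete graphs.

*JEL classification:* C72, D83, D85

*Keywords:* Fictitious play; Networks; Zero-sum games; Rate of convergence; Matchings

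## 1. Introduction

Under fictitious play (Brown, 1951; Robinson, 1951), each player repeatedly chooses a best response to the average past behavior of the others. Ewerhart and Valkanova (2020) proved that this process approaches the set of Nash equilibria in every *zero-sum network*, that is, in every zero-sum game composed of bilateral interactions. In continuous time, they showed that the error is inversely proportional to elapsed time on every network. Their discrete-time theorem gives no rate, and they note that the two-person estimate of Shapiro (1958) does not readily carry over.

The present paper supplies the missing rate. In contrast to continuous time, it depends on the network, and it does so through a single number. Let $\nu$ be the largest size of a multiset of edges that meets each player $i$ at most $m_i-1$ times, where $m_i$ is her number of strategies. Our first main result bounds the error after $t$ stages by $O(t^{-1/(\nu+1)})$. In fact, $\nu$ may be replaced by half the rank of the players' interaction, which is never larger.

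Our second main result shows that this exponent is exact for *every* connected graph and *every* choice of the numbers $m_i\ge2$. The construction places one rotating two-dimensional subsystem on each of the $\nu$ edges and lets each subsystem drive the next. It has to overcome two obstacles. In a branching network, consecutive subsystems may be far apart. Moreover, a player who takes part in several subsystems has only one additional strategy for each of them.

The lower bound uses adversarial tie-breaking and, in general, mixed best responses. For players with two strategies on a graph with a Hamiltonian path, we also obtain it with pure best responses.

*Related literature.* For two players, Shapiro (1958) extracted the bound $O(t^{-1/(m_1+m_2-2)})$ from Robinson's proof. Gidel et al. (2017) transferred it to bilinear problems on polytopes, with an exponent governed by the numbers of vertices. Our upper bound builds on Robinson's induction over subgames, but loses in the exponent only when the rank increases. For monotone variational inequalities, which include zero-sum networks, Hough (2026) proves convergence and leaves the rate on polytopes open. Harks (2026) obtains rates under a coercivity condition that is not imposed here.

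The closest lower bound is due to Daskalakis and Pan (2014), who obtain the rate $t^{-1/m}$ for the $m\times m$ identity matrix. We borrow their idea of repeatedly running, padding, and resetting a slow process inside a larger game. Wang (2025) and Abernethy et al. (2026) construct slow two-person games without ties, while Abernethy et al. (2021) prove the rate $t^{-1/2}$ for diagonal games with fixed tie-breaking. These papers do not consider the role of a network.

Section 2 introduces the model. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 deals with pure strategies. Section 6 concludes. An Appendix states the results quoted from the literature.

## 2. Preliminaries

### 2.1. Network games

The players $1,\dots,n$, where $n\ge2$, are the vertices of a connected graph. We write $i\sim j$ for neighbors. Player $i$ has a set $X_i$ of $m_i\ge2$ pure strategies and the payoff
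$$u_i(x)=\sum_{j\sim i}u_{ij}(x_i,x_j).$$
This covers the multilateral strategies of Ewerhart and Valkanova (2020). The game is a *zero-sum network* if $\sum_iu_i\equiv0$.

Let $X=\prod_iX_i$ and $\Delta=\prod_i\Delta(X_i)$. The error of a mixed profile $\mu\in\Delta$ is
$$\mathcal L(\mu)=\sum_i\Big(\max_{x_i}u_i(x_i,\mu_{-i})-u_i(\mu)\Big).\tag{1}$$
It vanishes exactly on the set $Z$ of Nash equilibria. Since interactions are bilateral,
$$S(\mu',\mu)=\sum_i\sum_{j\sim i}u_{ij}(\mu_i',\mu_j)\tag{2}$$
is a bilinear form. Let $\mathcal T=\bigoplus_i\mathcal T_i$, where $\mathcal T_i\subset\mathbb R^{X_i}$ consists of the vectors with sum zero.

**Definition 1.** A *matching* is a multiset of edges that meets each player $i$ at most $m_i-1$ times. The *matching number* $\nu$ is the largest size of a matching.

**Lemma 1.** *In a zero-sum network:*

*(i) $S(\mu',\mu)=-S(\mu,\mu')$ and $\mathcal L(\mu)=\max_{x\in X}S(x,\mu)$ for all $\mu,\mu'\in\Delta$;*

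*(ii) the rank of $S$ on $\mathcal T$ is an even number $2r$, and $r\le\nu$;*

*(iii) there is $C>0$ such that $C^{-1}\mathcal L(\mu)\le\operatorname{dist}(\mu,Z)\le C\mathcal L(\mu)$ on $\Delta$.*

**Proof.** *(i)* We have $S(\mu,\mu)=\sum_iu_i(\mu)=0$. This gives the second identity and, when applied to $(\mu+\mu')/2$, the first.

*(ii)* By (i), $S$ is skew-symmetric on $\mathcal T$. Choose a basis with $m_i-1$ vectors in each $\mathcal T_i$. By Lemma A.1, the rank is an even number $2r$, and there are $r$ disjoint pairs of basis vectors on which $S$ is nonzero. Each pair belongs to two neighbors, so these pairs define a matching.

*(iii)* The function $\mathcal L$ is Lipschitz, and $Z=\{\mu\in\Delta:S(x,\mu)\le0\text{ for all }x\}$ is nonempty. Now apply Lemma A.2. □

### 2.2. Discrete-time fictitious play

For a sequence $y(0),y(1),\dots$ in $\Delta$, let $\bar y(t)=\frac1t\sum_{t'<t}y(t')$.

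**Definition 2** *(DTFP)*. The sequence is a *discrete-time fictitious play* if, for some $t^*\ge1$, each $y_i(t)$ is a best response to $\bar y_{-i}(t)$ whenever $t\ge t^*$. It is *pure* if every $y(t)$ is a pure profile.

Both variants appear in Ewerhart and Valkanova (2020, Def. 3 and fn. 35).

## 3. An upper bound for zero-sum networks

Let $A$ be a skew-symmetric matrix indexed by a finite set $X$. A *run* is a sequence $z_{t+1}=z_t+Ay_t$, where $z_0$ is arbitrary and $y_t$ is a probability vector supported on the maximal entries of $z_t$. The *rank of* $W\subseteq X$ is the rank of the bilinear form $A$ on the vectors with sum zero and support in $W$.

**Lemma 2.** *If $X$ has rank at most $2r$, there is a constant $C$ such that every run satisfies*
$$\max z_T-\max z_0\le C\,T^{r/(r+1)}\qquad(T\ge1).$$

**Proof.** All constants below depend only on $A$ and $r$. Let $M$ be the largest absolute entry of $A$, and call $\max z_{t+1}-\max z_t$ the *gain* of step $t$. Since $y_t\cdot z_{t+1}=y_t\cdot z_t=\max z_t$, every gain lies in $[0,M]$.

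An interval $I$ of steps *uses* $W$ if $W$ is the union of the supports of the $y_t$, $t\in I$. In that case:

(a) Restricted to $W$, the steps in $I$ form a run for the corresponding submatrix. The two maxima agree before each step. Hence the gain on $I$ exceeds that of the restricted run by at most $M$.

(b) From the beginning to the end of $I$, all entries of $z_t$ indexed by $W$ are within $2M|I|$ of $\max z_t$, because each is maximal at some date in $I$.

Suppose that $r=0$. Then the differences between the entries of $Ay$ do not depend on the probability vector $y$. The differences between the entries of $z_t$ are therefore affine in $t$, and the set of maximal entries changes at most $2|X|$ times. A step at which it does not change has gain zero. Thus, the total gain is bounded.

For $r\ge1$, we use induction on $r$ and, for fixed $r$, on $|X|$. The claim is trivial if $|X|=1$. Let $\mathbf 1$ be the vector of ones.

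*Case 1: there is $\xi$ with $A\xi=0$ and $\mathbf 1\cdot\xi=1$.* Then $\mathbb R^X=\mathbf 1^\perp\oplus\mathbb R\xi$, so the range of $A$ has dimension at most $2r$. Let $W$ have rank $2r$. The linear map that sends $w\in\operatorname{range}A$ to $(w(x)-w(x'))_{x,x'\in W}$ has rank at least $2r$, and is therefore injective. Hence
$$\|w\|_\infty\le C_0\max_{x,x'\in W}|w(x)-w(x')|\qquad(w\in\operatorname{range}A).$$

Cut the $T$ steps into intervals of length $L=\lceil T^{r/(r+1)}\rceil$, the last possibly shorter. Consider the intervals that use a given $W$ of rank $2r$. Let $w$ be the change in $z$ from the beginning of the first of them to the end of the last. By (b), $\|w\|_\infty\le4C_0ML$. As gains are nonnegative, these intervals *together* gain $O(L)$.

There are at most $2^{|X|}$ such sets $W$. Every other interval uses a set of rank at most $2r-2$, and gains $O(L^{(r-1)/r})$ by (a) and induction. The total gain is $O(L+TL^{-1/r})=O(T^{r/(r+1)})$.

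*Case 2: there is no such $\xi$.* Then $\mathbf 1\in(\ker A)^\perp=\operatorname{range}A$, say $\mathbf 1=Ak$. Skew-symmetry gives $k\cdot\mathbf 1=0$ and $k\cdot z_t=t_0-t$, where $t_0=k\cdot z_0$. By (b), an interval $I$ that uses all of $X$ satisfies $|t-t_0|\le C_1|I|$ for $t\in I$. This remains true when $t_0$ is replaced by the nearest point of $[0,T]$.

At most two steps have $|t-t_0|<1$. For $1\le2^j\le T$, the steps with $2^j\le|t-t_0|<2^{j+1}$ form at most two intervals of length at most $2^j$. Cut these into a bounded number of pieces, each of which is a single step or is shorter than $2^j/C_1$. A piece of the latter kind uses a proper subset of $X$. By (a) and induction, every piece gains $O(2^{jr/(r+1)})$. Summing over $j$ completes the proof. □

We can now state the first main result.

**Proposition 1.** *For every zero-sum network, there is a constant $C$ such that every DTFP satisfies*
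$$\mathcal L(\bar y(t))\le C\big(t^{-1/(r+1)}+t^*/t\big)\qquad(t\ge t^*),$$
*where $2r$ is the rank in Lemma 1. In particular, $\mathcal L(\bar y(t))$ and $\operatorname{dist}(\bar y(t),Z)$ are $O(t^{-1/(\nu+1)})$.*

**Proof.** Let $A=(S(x,x'))_{x,x'\in X}$ and $z_t(x)=tS(x,\bar y(t))$. Then $\max z_t=t\mathcal L(\bar y(t))$. Taking marginals maps the sum-zero vectors in $\mathbb R^X$ onto $\mathcal T$, so $X$ has rank $2r$.

For $t\ge t^*$, the product distribution $y(t)$ is supported on profiles of best responses, which are the maximal entries of $z_t$. Thus, $(z_t)_{t\ge t^*}$ is a run with $\max z_{t^*}\le Mt^*$. The claims follow from Lemmas 1 and 2. □

Intuitively, an interval of full rank pins down the cumulative payoffs, so returning to it later cannot produce much gain. Sustained gains must come from subgames of lower rank. The proof also shows that $t\mathcal L(\bar y(t))$ is nondecreasing for $t\ge t^*$, as is known for two players (Abernethy et al., 2021).

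## 4. A lower bound on every network

This section constructs a game in which the rate $t^{-1/(\nu+1)}$ is attained. We first build a slow process on a tree and then distribute its coordinates among the players.

### 4.1. Trees of pairs

Consider a rooted tree with *nodes* $1,\dots,\nu$ in depth-first order, so that each node is immediately followed by its descendants. Node $e$ has two *coordinates*, $p_e$ and $q_e$. For $e\ge2$, one coordinate of the parent is designated as the *anchor* $a_e$, and the other is denoted by $k_e$. Each node is declared *free* or *nested*. We speak of a *tree of pairs* if:

- the root is free;
- no child of a nested node $e$ is anchored at $q_e$;
- for every $e$, the children anchored at $q_e$ precede those anchored at $p_e$.

Given such a tree, let
$$K=\{x\in[0,1]^{2\nu}:x(q_e)\le x(a_e)\text{ for all nested }e\}.$$

Put $\xi_e=2^{-e}$. Let $\kappa_e=\xi_e$ if $e$ is free, and $\kappa_e=1-\xi_e$ if $e$ is nested. For a coordinate $u$ and a node $f\ge2$, let
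$$\pi(u)=\prod_{g:\,a_g=u}(1-\xi_g),\qquad \pi_f=\prod_{g\ge f:\,a_g=a_f}(1-\xi_g).$$
Starting from $c_1=\alpha_1=1$, define for each node $e$ and each of its children $f$
$$d_e=\frac{c_e}{\kappa_e},\qquad\theta_e=1-\frac{1-\xi_e}{\pi(q_e)},\qquad\beta_e=\frac{\kappa_e\alpha_e}{\pi(p_e)},$$
$$(\alpha_f,h_f)=\begin{cases}(\xi_e,\ \kappa_e\alpha_e/\pi_f)&\text{if }a_f=p_e,\\(\beta_e,\ (1-\xi_e)/\pi_f)&\text{if }a_f=q_e,\end{cases}\qquad c_f=d_eh_f.\tag{3}$$
Both $\pi(p_e)$ and $\pi(q_e)$ exceed $1-\xi_e\ge\kappa_e$. Hence all these numbers are positive rationals, and
$$\theta_e,\alpha_f,h_f<1,\qquad\beta_e<\alpha_e,\qquad h_f<\alpha_e\ \text{ if }a_f=p_e.\tag{4}$$

With the convention $x(a_1)=1$, define an affine map $F$ by
$$\begin{aligned}F_{p_e}(x)&=c_ex(a_e)-d_ex(q_e)-\sum_{f:\,a_f=p_e}c_f\,(x(p_f)-\xi_f),\\F_{q_e}(x)&=d_e(x(p_e)-\xi_e)-\sum_{f:\,a_f=q_e}c_f\,(x(p_f)-\xi_f).\end{aligned}\tag{5}$$
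Its linear part is skew-symmetric, with nonzero entries only for the pairs $\{p_e,q_e\}$ and $\{p_e,a_e\}$.

A node $f$ is *frozen* if $x(p_f)=x(q_f)=0$. It is *idle* if $x(p_f)=\xi_f$ and $x(q_f)=\kappa_fx(a_f)$. A *path of level $\ell$* is a sequence of states $z_t$, supported on the nodes $1,\dots,\ell$, that satisfies $z_{t+1}=z_t+F(x_t)$ on these nodes. Here $x_t$ must maximize $x\cdot z_t$ over $K$ and keep all later nodes frozen.

We write $\hat u$ for the unit vector of coordinate $u$. The following convention treats both kinds of anchor at once. At the coordinate $k_f$, let $(\tilde x,\tilde z,\tilde F)$ equal $(x,z,F)$ if $k_f$ is a $q$-coordinate, and $(1-x,-z,-F)$ if it is a $p$-coordinate. Let $\rho_f$ be the state with $\tilde z(k_f)=-1$ and all other entries zero.

A *position* is a pair $(e,\ell)$ such that either $\ell=e$, or $\ell<\nu$ and $\ell$ is the last node in the subtree of some child of $e$. Put $w_e=1$ if $e$ is free, and $w_e=\alpha_e$ if $e$ is nested. Given a position and values $(x(p_e),x(q_e))\in[0,1]\times[0,w_e]$, their *completion* is defined as follows.

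- (C1) All nodes after $\ell$ are frozen.
- (C2) For $f=e$, then its parent, and so on, as long as $f\ge2$, set $x(a_f)=\alpha_f$ and $\tilde x(k_f)=h_f(1-x(p_f))$.
- (C3) All nodes not yet assigned are made idle, in increasing order.

A point is *admissible* if it is a completion, or if it results from altering the step $f=e$ of (C2) in one of the following ways and then continuing as before.

- (A1) If $x(p_e)=1$ and $x(q_e)=0$, then $x(a_e)$ may be any number in $[0,1]$.
- (A2) If $e$ is nested, then $\tilde x(k_e)$ may be any number in $[0,h_e]$.

When a position is fixed, we drop the subscript $e$ from $p,q,a,k,c,d,h,w,\alpha,\xi$. We write $D$ for the coefficient $d_g$ of the parent $g$, so that $c=Dh$. The numbers $\beta$ and $\theta$ depend on the position and are defined by
$$d\beta=c\alpha+\sum_{f>\ell:\,a_f=p}c_f\xi_f,\qquad d\theta=d\xi-\sum_{f>\ell:\,a_f=q}c_f\xi_f.\tag{6}$$

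**Lemma 3.** *At any position $(e,\ell)$, we have $0<\theta<1$ and $0<\beta<w$. Every admissible point lies in $K$ and satisfies*
$$F_p=c(x(a)-\alpha)+d(\beta-x(q)),\qquad F_q=d(x(p)-\theta),\tag{7}$$
*and, if $e\ge2$,*
$$\tilde F_k=D(x(a)-\alpha),\qquad F_a=c(1-x(p))-D\tilde x(k).\tag{8}$$
*All other components of $F$ on the nodes $1,\dots,\ell$ vanish. At a completion, those in (8) vanish as well.*

**Proof.** For a child $f$ of any node $g$, the definition of $\pi_f$ gives the telescoping identity
$$c_f-\sum_{f'\ge f:\,a_{f'}=a_f}c_{f'}\xi_{f'}=\begin{cases}c_g\alpha_g&\text{if }a_f=p_g,\\d_g(1-\xi_g)&\text{if }a_f=q_g.\end{cases}\tag{9}$$
Thus, $(\theta,\beta)=(\theta_e,\beta_e)$ when $\ell=e$. In general, $\theta\in[\theta_e,\xi_e]$ and $\beta\in[\kappa_e\alpha_e,\beta_e]$, which proves the first claim.

The constraint $x(q_g)\le x(a_g)$ clearly holds if the nested node $g$ is frozen, idle, or equal to $e$. If $g$ is a proper ancestor of $e$, let $f$ be its child in the direction of $e$. Then $k_f=q_g$, and $x(q_g)\le h_f<\alpha_g=x(a_g)$ by (4). So $x\in K$.

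The children of an idle node are idle, so $F$ vanishes at idle nodes. Each child of $e$ is idle or frozen, which gives (7).

Finally, let $g$ be any proper ancestor of $e$, with $f$ as before. Then $x(a_g)=\alpha_g$, the children of $g$ before $f$ are idle, and those after $f$ are frozen. In particular, the children anchored at $k_f$ are all idle if $k_f=q_g$, and all frozen if $k_f=p_g$. From (3), (5), and (9),
$$\tilde F_{k_f}=d_g(x(a_f)-\alpha_f),\qquad F_{a_f}=c_f(1-x(p_f))-d_g\tilde x(k_f).$$
For $f=e$, this is (8). Both expressions vanish whenever (C2) is followed at $f$. □

### 4.2. Slow paths

Each family of paths constructed below uses a fixed finite set of admissible points. Constants may depend on the tree.

**Lemma 4.** *For each position $(e,\ell)$, there is a positive integer $N$ such that paths of level $\ell$ can make the following moves whenever $R$ is a multiple of $N$.*

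*(i) For $R>0$ and $\zeta,\zeta'\in\{\hat p,-\hat p,-\hat q\}$, they can go from $R\zeta$ to $\lambda R\zeta'$ in $O(R)$ steps. Here $\lambda>0$ is rational and independent of $R$. If $\zeta=\hat p$ and $\zeta'=-\hat p$, then $\lambda=(1-\theta)/\theta$.*

*(ii) For $R\ge0$, they can go from $-R\hat p$ to $-(R+N)\hat p$ in $O(R+N)$ steps.*

**Proof.** Consider first the planar process with increments $(d(\beta-x(q)),\,d(x(p)-\theta))$, in which $(x(p),x(q))$ is a maximizer over $[0,1]\times[0,w]$. Playing the corners $(0,0),(1,0),(1,w),(0,w)$ in turn carries the state through the half-axes $-p,-q,+p,+q$. The distance along each half-axis is first built up at a speed $v$ and then run down at a speed $v'$:

| Half-axis | $-p$ | $-q$ | $+p$ | $+q$ |
|---|---|---|---|---|
| $v$ | $d(w-\beta)$ | $d\theta$ | $d\beta$ | $d(1-\theta)$ |
| $v'$ | $d\beta$ | $d(1-\theta)$ | $d(w-\beta)$ | $d\theta$ |

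If $R$ is sufficiently divisible, every half-axis is hit exactly. This proves (i) in the plane.

For (ii), suppose that the state lies on a half-axis at distance $\tau v$, where $\tau\ge1$ is an integer. The other entry of the state is zero, so the first step may change this distance by any amount in $[-v',v]$. Continuing with the appropriate corner, we can therefore hit the next half-axis after exactly $\tau'$ steps, for any integer $\tau'$ with
$$\tau v/v'\le\tau'\le(\tau+1)v/v'+1.$$
The state then has the same form, with $\tau'$ in place of $\tau$. The required first changes, $(\tau'-1)v'-\tau v$, are bounded and have bounded denominators. Hence they take finitely many values.

Let $\Lambda$ be the composition of the four maps $\tau\mapsto\lceil\tau v/v'\rceil$, starting at the half-axis $-p$. This map is nondecreasing. The four ratios have product one, so $\Lambda(\tau)\ge\tau$, with equality on the multiples of some integer $J$.

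Choosing $\tau'=\lceil(\tau+1)v/v'\rceil$ in the first quarter, one full turn leads from $\tau$ to $\Lambda(\tau+1)$. This exceeds $\tau$, but does not exceed the next multiple of $J$. That multiple is thus reached in at most $J$ turns. From the origin, the choice $(\theta,w)$ leads to $\tau=1$. This proves (ii) in the plane.

If $e$ is free, completions turn these planar moves into paths of level $\ell$, by Lemma 3. If $e$ is nested, use (A2) with
$$D\tilde x(k)=c(1-x(p))+\chi\,d(x(p)-\theta),$$
where $\chi=1$ if the step begins or ends with $z(q)>0$, and $\chi=0$ otherwise. The right-hand side lies in $[0,c]$, because $\theta=\xi\le1/2$ and $d=c/(1-\xi)$. So the point is admissible.

Since $z(q)$ never jumps across zero, (8) gives $z(a)=-\max\{z(q),0\}$ throughout. If $z(q)>0$, these two coordinates contribute $(x(q)-x(a))z(q)$ to the objective. Our choice $x(q)=x(a)=\alpha$ maximizes this term over $K$. If $z(q)\le0$, then $z(a)=0$ and optimality is clear. □

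Call a state $\zeta$ *attainable at level $\ell$* if, for all positive multiples $s$ of some integer, a path of level $\ell$ leads from $0$ to $s\zeta$ in $O(s^{1+1/\ell})$ steps. Moves of the kind in Lemma 4(i) pass attainability from $\zeta$ to $\zeta'$.

**Lemma 5.** *Suppose that $\ell=1$, or that $\rho_\ell$ is attainable at level $\ell-1$. Then $-\hat p_\ell$ is attainable at level $\ell$. Moreover, some infinite path of level $\ell$ starts at $0$ and visits states $-R_j\hat p_\ell$ at dates $t_j=O(R_j^{1+1/\ell})$, where $R_j\uparrow\infty$ and $R_{j+1}\le2R_j$.*

**Proof.** Fix the position $(\ell,\ell)$. We claim that there are $N$ and $\varepsilon>0$ with the following property. For all positive multiples $R,\delta$ of $N$ with $\delta\le\varepsilon R^{1-1/\ell}$, a path leads from $-R\hat p$ to $-(R+\delta)\hat p$ in $O(R)$ steps.

For $\ell=1$, this is Lemma 4(ii), with $\varepsilon=N$. For $\ell\ge2$, put
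$$s=\frac{\theta\delta}{h},\qquad T=\frac{R+hs}{d\beta},\qquad T'=\frac{\theta T}{1-\theta},\qquad T''=\frac{s}{D(1-\alpha)}.$$
These are rational linear functions of $(R,\delta)$. A suitable $N$ therefore ensures all divisibility conditions needed below. Choose $\varepsilon\le1$ so small that $T''\le T'$ and that $s\rho_\ell$ can be reached at level $\ell-1$ within $T$ steps. The move has three phases.

*Phase 1.* Let $x^0$ and $x^1$ be the completions of $(0,0)$ and $(1,0)$. At both points, $F$ vanishes on the nodes before $\ell$. Keeping node $\ell$ frozen, we can therefore take these nodes from $0$ to $s\rho_\ell$ in exactly $T$ steps, by first waiting at $x^0$.

For every point $x$ played in this phase, $x-x^0$ is supported on the nodes before $\ell$. By skew-symmetry,
$$(x^1-x^0)\cdot(F(x)-F(x^0))=-(x-x^0)\cdot(F(x^1)-F(x^0))=0.$$
Hence $(x^1-x^0)\cdot z$ increases by $(x^1-x^0)\cdot F(x^0)=d\beta$ in each step. It starts at $-R$ and ends at $z(p)+hs$. Thus, the phase ends with $z(p)=0$.

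By (5), $F_p\ge0$ and $F_q=-d\theta$ during the phase. So $z(p),z(q)\le0$ throughout, and freezing node $\ell$ is optimal. At the end, $z(q)=-d\theta T$.

*Phase 2.* Play $(x(p),x(q))=(1,0)$ for $T'$ steps. Use (A1) with $x(a)=1$ in the first $T''$ steps, and $x^1$ afterwards. Throughout, $\tilde x(k)=0$.

By (7) and (8), $z(a)$ stays at zero, while $\tilde z(k)$ and $z(q)$ rise to zero. The entry $z(p)$ rises from zero to
$$d\beta T'+hs=\frac{\theta R+hs}{1-\theta}.$$
All choices agree with the signs of the state and are therefore optimal.

*Phase 3.* By Lemma 4(i), move to $-(R+hs/\theta)\hat p=-(R+\delta)\hat p$. This proves the claim.

Now use Lemma 4(ii) to reach $-R_0\hat p$, where $R_0$ is a fixed multiple of $N$ with $\varepsilon R_0^{1-1/\ell}\ge N$. From there, always take the largest permitted $\delta$. It lies between $\frac\varepsilon2R^{1-1/\ell}$ and $R$. Doubling $R$ thus takes $O(R^{1/\ell})$ moves of $O(R)$ steps each, which yields the infinite path. By reducing the last $\delta$, we can stop at any prescribed multiple of $N$ above $R_0$. This gives attainability. □

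The mechanism is the following. Node $\ell$ is frozen during a fixed fraction of each of its turns. The earlier nodes use this time to build up an error of order $R^{1-1/\ell}$. Node $\ell$ then absorbs that error, while the earlier nodes return to the origin. The next lemma transports the accumulated error to the place where node $\ell+1$ is attached.

**Lemma 6.** *The hypothesis of Lemma 5 holds for every $\ell\le\nu$.*

**Proof.** Suppose that it holds for some $\ell<\nu$. By Lemmas 4 and 5, the states $\hat p_\ell$ and $-\hat q_\ell$ are attainable at level $\ell$. If $\ell+1$ is a child of $\ell$, then $\rho_{\ell+1}$ is one of them, and we are done.

Otherwise, we climb the tree, starting with $e=\ell$. Suppose that $\ell$ is the last node in the subtree of $e$ and that $-\hat q_e$ is attainable at level $\ell$. Then $e\ge2$. At the position $(e,\ell)$, we have $d\beta=c\alpha$ and $\theta=\xi$. The point given by (A1) with $x(a)=0$ therefore satisfies
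$$\tilde F_k=-D\alpha,\qquad F_a=F_p=0,\qquad F_q=d(1-\xi).$$
Since $\tilde x(k)=x(q)=0$, this point remains optimal as it carries $-R\hat q_e$ to $\frac{D\alpha R}{d(1-\xi)}\rho_e$. For sufficiently divisible $R$, this takes exactly $R/(d(1-\xi))$ steps. So $\rho_e$ is attainable at level $\ell$.

If $a_{\ell+1}=a_e$, we are done. If not, let $g$ be the parent of $e$. The state $\rho_e$ is either $\hat p_g$ or $-\hat q_g$. By Lemma 4(i) at $(g,\ell)$, the state $-\hat q_g$ is attainable in both cases.

If $\ell+1$ is a child of $g$, the ordering of children forces $a_{\ell+1}=p_g$, so that $\rho_{\ell+1}=-\hat q_g$. Otherwise, $\ell$ is the last node in the subtree of $g$, and we repeat the argument with $e=g$. The climb ends at the parent of $\ell+1$. □

### 4.3. From trees to networks

**Lemma 7.** *For every connected graph and all $m_i\ge2$, there is a tree of pairs with $\nu$ nodes whose coordinates can be assigned to players so that:*

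*(i) the owners of $p_e$ and $q_e$ are neighbors, as are the owners of $p_e$ and $a_e$ for $e\ge2$;*

*(ii) each player $i$ has a polytope $P^i$ in her own coordinates, with at most $m_i$ vertices, such that $\prod_iP^i$ lies in $K$ and contains all admissible points.*

**Proof.** The proof has three steps.

*Step 1: the matching.* There is a maximum matching whose covered players induce a connected subgraph. (For ordinary matchings, see Goddard et al., 2005.) Indeed, choose a maximum matching $\mathcal M$ and a component $U$ of that subgraph so that $U$ contains as many edges of $\mathcal M$ as possible.

Suppose that some covered player lies outside $U$, and take a shortest path from $U$ to such a player $j$. Its interior players are uncovered. By maximality, no two uncovered players are neighbors, so there is exactly one interior player $i$. Replacing an edge of $\mathcal M$ at $j$ by $ij$ contradicts the choice of $\mathcal M$ and $U$.

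*Step 2: the tree.* Call the components of the multigraph $\mathcal M$ *clusters*. Order them so that each cluster after the first contains a player $i$ with a neighbor $i_0$ in an earlier cluster. In the first cluster, choose $i$ arbitrarily.

In each cluster, fix an edge $ij\in\mathcal M$, with multiplicity $J$, say. Order the players of the cluster, beginning with $i,j$, so that every further player is joined by $\mathcal M$ to an earlier one. We create one node for each edge of $\mathcal M$ and give each covered player a *home* coordinate.

- The copies of $ij$ become free nodes $f_1,\dots,f_J$. Player $i$ owns their $p$-coordinates and player $j$ their $q$-coordinates. The homes of $i$ and $j$ are the coordinates of $f_J$.
- In the first cluster, $f_1$ is the root and $f_{l+1}$ is anchored at $q_{f_l}$. In a later cluster, all $f_l$ are anchored at the home of $i_0$.
- Every other edge of the cluster becomes a nested node, anchored at the home of its earlier endpoint. The earlier endpoint owns the $q$-coordinate and the later endpoint the $p$-coordinate. Each player other than $i,j$ takes one of her $p$-coordinates as her home.

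Number the nodes depth-first, respecting the required order of children and $f_1<\dots<f_J$. This is a tree of pairs that satisfies (i). Each player owns fewer coordinates than she has strategies.

*Step 3: the polytopes.* Call two nodes *unrelated* if neither descends from the other. Depth-first order has the following consequence at any admissible point with position $(e,\ell)$:

(∗) An increasing list of pairwise unrelated nodes consists of nodes whose subtrees are idle, then at most one node that equals $e$ or is an ancestor of $e$, and then nodes whose subtrees are frozen.

Let $u$ be any coordinate other than the $q$-coordinate of a nested node. Let $g_1<\dots<g_s$ be the nested nodes anchored at $u$. The coordinates $u,q_{g_1},\dots,q_{g_s}$ form a *block* and have a common owner. The set $K$ is a product over blocks.

By (∗), the value of the block at an admissible point has the form
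$$x(u)\cdot(1,\kappa_{g_1},\dots,\kappa_{g_{l-1}},\lambda,0,\dots,0),\qquad\lambda\in[0,1],$$
or simply $x(u)$ if $s=0$. It thus lies in the simplex with vertices $0$, $(1,0,\dots,0)$, and $(1,\kappa_{g_1},\dots,\kappa_{g_{l-1}},1,0,\dots,0)$ for $l=1,\dots,s$. This simplex is contained in the corresponding factor of $K$.

Fix a covered player, and let $Q_1,Q_2,\dots$ be the simplices of her blocks, in the order of their first nodes. Put $P_1=Q_1$ and
$$P_l=\operatorname{conv}\Big((P_{l-1}\times\{0\})\cup\{(\psi_l(y),y):y\in Q_l\}\Big),$$
where the affine maps $\psi_l:Q_l\to P_{l-1}$ are chosen below. Then $P_l\subseteq Q_1\times\dots\times Q_l$. Since $(\psi_l(0),0)\in P_{l-1}\times\{0\}$, the number of vertices of $P_l$ exceeds its number of coordinates by at most one.

The player's polytope is the last $P_l$. It remains to choose the $\psi_l$ so that it contains her part of every admissible point. There are three cases.

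(a) *The player is $i$ or $j$ in the first cluster.* Her blocks begin at the nodes $1,\dots,J$, and $Q_l=[0,1]$ for $l<J$. Let $\psi_l$ express the first $l-1$ blocks in terms of block $l$ according to (C2). For $j$, this is the constant $(\alpha_2,\dots,\alpha_l)$. For $i$, it is given by the relations $1-x(p_{f-1})=h_f(1-x(p_f))$. In both cases, $\psi_l$ maps into $P_{l-1}$.

At a position $(e,\ell)$ with $e<J$, we have $\ell=e$, because the subtree of $e+1$ ends at $\nu$. So her blocks have the form $(\psi_l(y),y,0,\dots,0)$ with $l=\min\{e,J\}$. The only exception concerns player $j$ under (A1) with $e=l$. Then block $l$ is zero, and the same form holds with $l-1$ in place of $l$.

(b) *The player is $j$ in a later cluster.* The nodes $f_l$ have a common anchor $a$ and a common value $\alpha=\alpha_{f_l}$. If the subtree of $f_l$ is idle, block $l$ equals $x(a)\kappa_{f_l}\eta_l$ for a fixed $\eta_l\in Q_l$. Put $v_l=(\kappa_{f_1}\eta_1,\dots,\kappa_{f_l}\eta_l)$ and $\psi_l\equiv\alpha v_{l-1}$. The identity
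$$v_l=\kappa_{f_l}(\alpha v_{l-1},\eta_l)+(1-\alpha\kappa_{f_l})(v_{l-1},0)$$
shows inductively that $v_l\in(\kappa_{f_1}+\dots+\kappa_{f_l})P_l\subseteq P_l$. Here we use $0\in P_l$ and $\kappa_f=2^{-f}$ for free $f$. In particular, each $\psi_l$ maps into $P_{l-1}$.

If some $f_l$ equals $e$ or is an ancestor of $e$, and $x(a)=\alpha$, then her blocks have the form $(\alpha v_{l-1},y,0,\dots,0)$. Otherwise, by (∗) and (A1), they are zero or have the form $(x(a)v_l,0,\dots,0)$. All these points lie in her polytope.

(c) *The player is any other covered player.* Her blocks begin with $p$-coordinates of nodes anchored at homes of earlier players. Proper descendants of these nodes are anchored at her own home or at homes of later players. Her nodes are therefore pairwise unrelated.

When the subtree of the $l$th node is idle, block $l$ has a fixed value $\eta_l\in Q_l$. By (∗), the choice $\psi_l\equiv(\eta_1,\dots,\eta_{l-1})$ works.

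An uncovered player has no coordinates, and her polytope is a point. □

This leads to the second main result.

**Proposition 2.** *For every connected graph and all $m_i\ge2$, there are two-person zero-sum games on the edges, a DTFP with $t^*=1$ that takes finitely many values, and a constant $\gamma>0$ such that*
$$\mathcal L(\bar y(t))\ge\gamma\,t^{-1/(\nu+1)}$$
*for all sufficiently large $t$.*

**Proof.** Take the tree from Lemma 7 and write $F(x)=Bx+b$. Then $B$ is skew-symmetric, and its submatrix $B_{ij}$ vanishes unless $i\sim j$. Identify the strategies of player $i$ with the vertices of $P^i$, repeating vertices if necessary. Let
$$u_{ij}(x_i,x_j)=x_i\cdot B_{ij}x_j+\frac{b_i\cdot x_i}{\deg i}-\frac{b_j\cdot x_j}{\deg j}.\tag{10}$$
Then $u_{ij}+u_{ji}=0$. Up to a term that player $i$ cannot influence, her payoff is $x_i\cdot F_i(x)$, where $F_i$ collects her components of $F$. A mixed strategy matters only through its mean in $P^i$.

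Take the infinite path of level $\nu$ given by Lemmas 5 and 6. Represent each of the finitely many points $x_t$ by a mixed profile $y(t)$ with that mean. If $\bar x_t$ is the average of $x_0,\dots,x_{t-1}$, then $z_t=tF(\bar x_t)$. Since $x_t$ maximizes $x\cdot z_t$ over $\prod_iP^i\subseteq K$, the sequence $y$ is a DTFP, and
$$t\mathcal L(\bar y(t))=(x_t-\bar x_t)\cdot z_t.$$

Let $x^*$ be the completion of $(\theta_\nu,\beta_\nu)$ at the position $(\nu,\nu)$. By Lemma 3, $F(x^*)=0$. Skew-symmetry gives $(\bar x_t-x^*)\cdot z_t=0$, so that
$$t\mathcal L(\bar y(t))=(x_t-x^*)\cdot z_t.\tag{11}$$
At date $t_j$, this equals $\theta_\nu R_j$. The left-hand side is nondecreasing in $t$. For $t_j\le t<t_{j+1}$, it is therefore at least $\theta_\nu R_{j+1}/2\ge\gamma\,t^{\nu/(\nu+1)}$. □

**Corollary 1.** *On every connected graph and for all $m_i\ge2$, the worst-case rate of DTFP in zero-sum networks is exactly $t^{-1/(\nu+1)}$. This holds both for $\mathcal L$ and for the distance to the set of Nash equilibria.*

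**Proof.** Combine Propositions 1 and 2 with Lemma 1(iii). □

**Example 1** *(Stars and lines)*. Let all $n$ players have two strategies. On a star, $\nu=1$, and the worst-case rate is $t^{-1/2}$ for every $n$. On a line, it is $t^{-1/(\lfloor n/2\rfloor+1)}$. Thus, two trees with the same numbers of players, edges, and strategies can have very different rates.

## 5. The case of pure strategies

Proposition 1 covers pure DTFP. The process in Proposition 2 becomes pure if its finitely many mixtures are added as strategies. This preserves the graph and the rank, but increases the numbers $m_i$. On many networks, no additional strategies are needed.

**Proposition 3.** *Let all $m_i=2$, and suppose that the graph contains a simple path through $2\nu$ players. Then some zero-sum network on this graph has a pure DTFP with $\mathcal L(\bar y(t))=\Theta(t^{-1/(\nu+1)})$.*

**Proof.** Label these players $p_1,q_1,\dots,p_\nu,q_\nu$ consecutively. Player $p_j$ chooses $x_j\in\{0,1\}$, and player $q_j$ chooses $v_j\in\{-1,1\}$. Define payoffs by (10) from the map
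$$F_{p_j}=2v_j-v_{j-1},\qquad F_{q_j}=x_{j+1}-2x_j,$$
where $v_0=0$ and $x_{\nu+1}=1$. The state $z$ accumulates $F$. A player must take her higher action if her entry is positive, and her lower action if it is negative. In this proof, *level $j$* refers to the first $j$ pairs, with $x_{j+1}$ held at $1$.

We construct positive multiples $L_1,\dots,L_\nu$ of $2^{\nu+1}$, even integers $N_j$, and constants $C_j$. Let $\zeta^j$ be the state with $z(p_i)=-L_i$ and $z(q_i)=0$ for $i\le j$. The inductive claim is:

(∗∗) For all nonnegative multiples $s,T$ of $N_j$ with $T\ge C_js^{1+1/j}$, pure best responses at level $j$ can lead from $\zeta^j$ to $\zeta^j-2s\hat p_j$ in exactly $T$ steps.

Along such a path, the formulas for $F_{p_1},\dots,F_{p_j}$ force the choices $v_j$ to sum to $-s$.

Starting at $(\zeta^{j-1},-2R,0)$, consider a *cycle* in which pair $j$ plays $(0,1),(1,1),(1,-1),(0,-1)$ for $R,\ R,\ R+s/2,\ R+s/2$ steps, respectively. Its length is $4R+s$. For $j=1$ and $s\in\{0,2\}$, these are best responses, and the cycle ends at $(-2(R+s),0)$. In that case, put $N=2$.

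For $j\ge2$, put $N=2N_{j-1}$. Let $R>0$ and $s\ge0$ be multiples of $N$ with $s\le R$ and $C_{j-1}s^{j/(j-1)}\le2R$. In the two middle phases, the earlier pairs follow (∗∗) with $T=2R+s/2$.

In the two outer phases, they play $x_i=0$, which keeps $z(q_i)=0$. They also alternate $v_i=-1,1,-1,1,\dots$ in step, except that $v_{j-1}=1$ in the first $s$ steps of the last phase. This keeps $z(p_i)\le0$, and each outer phase ends at $\zeta^{j-1}$.

The increment $F_{p_j}$ always has the sign of $v_j$, and $z(p_j)$ vanishes at the ends of the first and third phases. The entry $z(q_j)$ moves linearly between the values $0,R,0,-R-s/2,0$. So all choices are best responses, and the cycle ends at $(\zeta^{j-1},-2(R+s),0)$.

Choose a multiple $R_0=JN$ of $2^\nu$, with $J$ an integer, so large that $s=N$ is permitted. Put $L_j=2R_0$ and $N_j=4R_0$. Given a positive multiple $\sigma$ of $N_j$, raise $R$ from $R_0$ to $R_0+\sigma$ as in Lemma 5, but precede each cycle by $J-1$ cycles with $s=0$. The total length is $O(\sigma^{1+1/j})$. It equals $4J\sum R+\sigma$, where the sum runs over the increasing cycles, and is thus a multiple of $N_j$. Padding with cycles of length $N_j$ at $R_0$ proves (∗∗).

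The state $\zeta^\nu$ arises from a pure initial history. Take a large multiple $t^*$ of $2^{\nu+1}$, and let $x_j=1$ in exactly $t^*/2^{\nu+1-j}$ stages. Let the choices $v_j$ sum to $U_j=(U_{j-1}-L_j)/2$, where $U_0=0$. This is possible because the $U_j$ are even.

From date $t^*$ on, run cycles at level $\nu$ with the largest permitted $s$. The value $R$ is then reached by date $O(R^{1+1/\nu})$, and it at most doubles in each cycle. The map $F$ vanishes at $x_j=2^{j-\nu-1}$, $v_j=0$. By (11), $t\mathcal L(\bar y(t))\ge R$ at the start of each cycle. The lower bound follows as in Proposition 2, and the upper bound is Proposition 1. □

The hypothesis holds for every graph with a Hamiltonian path, including lines, rings, rectangular grids, and complete graphs. In these cases, $\nu=\lfloor n/2\rfloor$.

## 6. Concluding remarks

In discrete time, the matching number determines the worst-case rate of fictitious play in a zero-sum network. The bound on the distance to equilibrium extends to the conflict networks of Ewerhart and Valkanova (2020, Prop. 2), since those games have the same best responses as zero-sum networks on the same graph.

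Three questions remain open here. First, we have not shown that pure DTFP attains the exponent on every graph without additional strategies. Second, our slow processes depend on the choice among best responses, so a fixed tie-breaking rule might do better. Third, the constants depend on the payoffs, and we make no claim about their size.

## Appendix A. Results from the literature used in the proofs

**Lemma A.1.** *The rank of a real skew-symmetric matrix $A$ is an even number $2r$, and there are $r$ disjoint pairs of indices $\{u,u'\}$ with $A_{uu'}\ne0$.*

**Proof.** This is the link between Pfaffians and matchings used by Tutte (1947). A skew-symmetric matrix has a nonsingular principal submatrix whose order equals its rank. That order is even, and any nonzero term in the Pfaffian of the submatrix supplies the pairs. □

**Lemma A.2** *(Hoffman, 1952). If $Z=\{x:Ax\le b\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(x,Z)\le C\|(Ax-b)^+\|_\infty$ for all $x$.*

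Both results are used in the proof of Lemma 1.

## References

Abernethy, J., Lai, K.A., Wibisono, A., 2021. Fast convergence of fictitious play for diagonal payoff matrices. In: ACM-SIAM Symposium on Discrete Algorithms. arXiv:1911.08418.

Abernethy, J., Lazarsfeld, J., Wibisono, A., 2026. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

Brown, G.W., 1951. Iterative solution of games by fictitious play. In: Koopmans, T.C. (Ed.), Activity Analysis of Production and Allocation. Wiley, New York, pp. 374–376.

Daskalakis, C., Pan, Q., 2014. A counter-example to Karlin's strong conjecture for fictitious play. In: IEEE Symposium on Foundations of Computer Science. arXiv:1412.4840.

Ewerhart, C., Valkanova, K., 2020. Fictitious play in networks. Games Econ. Behav. 123, 182–206.

Gidel, G., Jebara, T., Lacoste-Julien, S., 2017. Frank-Wolfe algorithms for saddle point problems. In: Artificial Intelligence and Statistics. arXiv:1610.07797.

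Goddard, W., Hedetniemi, S.M., Hedetniemi, S.T., Laskar, R., 2005. Generalized subgraph-restricted matchings in graphs. Discrete Math. 293, 129–138.

Harks, T., 2026. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49, 263–265.

Hough, M., 2026. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

Robinson, J., 1951. An iterative method of solving a game. Ann. Math. 54, 296–301.

Shapiro, H.N., 1958. Note on a computation method in the theory of games. Commun. Pure Appl. Math. 11, 587–593.

Tutte, W.T., 1947. The factorization of linear graphs. J. Lond. Math. Soc. 22, 107–111.

Wang, Y., 2025. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902.
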